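\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\usepackage[round]{natbib}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Norm}[1]{\Bigl\lVert#1\Bigr\rVert}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator*{\Ave}{Ave}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{A short proof of the uniform law of large numbers for the intensity
measure of point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the uniform strong law of Francisci
and Vidyashankar for the empirical intensity measure of i.i.d.\ point
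processes. The proof covers both of their random entropy conditions and needs
only a first moment for the number of points. It uses the scalar strong law,
but no truncation, martingale, chaining, or concentration inequality. We also
make precise the measurability that the theorem requires. Finally, we show that
the companion uniform central limit theorem is false as stated, and we prove a
corrected version.
\end{abstract}

\section{Introduction}

The intensity measure of a point process gives the expected number of points in
each set, and it is naturally estimated by averaging independent realizations.
Statistics such as half-space depth involve infinitely many sets at once, so
their consistency calls for a uniform law of large numbers.

Let $Y_i=\sum_{j=1}^{L_i}\delta_{X_{i,j}}$, $i\ge1$, be independent and
identically distributed (i.i.d.) point processes on a Polish space $E$, with
$1\le L_i<\infty$. Write $\nu(f)=\int f\,d\nu$, and let
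$\mu_n=\frac1n\sum_{i=1}^nY_i$ and $\mu(f)=\bE[Y_1(f)]$. Theorem 1 of
\citet{FV} states that
\begin{equation}\label{ulln}
  \sup_{f\in\cF}\abs{\mu_n(f)-\mu(f)}\xrightarrow{a.s.}0
\end{equation}
if $\bE[L_1^2]<\infty$ and $\cF$ is a uniformly bounded measurable class
satisfying one of two random entropy conditions. Their argument handles the
first condition by a subgaussian maximal inequality and a volume estimate that
gives uniform integrability. It handles the second by chaining. Almost sure
convergence then comes from truncation and from inequalities of
Montgomery-Smith, Hoffmann-J{\o}rgensen, de Acosta, and L\'evy.

The shortest earlier route that we know treats each $Y_i$ as one observation
and runs the classical random entropy argument \citep{VC,GZ} for the functions
$y\mapsto y(f)$. See Theorem II.24 of \citet{Pollard}, Theorem 2.4.3 of
\citet{VW}, or, for a recent exposition, Section 3 of \citet{Sen}. These
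functions are unbounded. One therefore symmetrizes, truncates the envelope,
applies Hoeffding's inequality on a net, and finishes by constructing a
reversed submartingale and invoking its convergence theorem.

Our proof keeps the symmetrization and the net, and makes three savings.
First, we keep the exact moment generating function of a random sign, $\cosh$,
instead of its Gaussian bound. Since $\log\cosh$ grows linearly, nothing has to
be truncated. Second, each of the $2^n$ sign vectors needs only one point of
the net. Discarding the other points makes the entropy term bounded, so no
uniform integrability has to be checked. Third, we obtain almost sure
convergence from the scalar strong law applied to blocks of a fixed length. In
addition, the second entropy condition implies the first, so it needs no
separate proof.

The tools are old. The symmetrization is the standard one from the works just
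cited. Bounding a maximum by a sum of exponentials is a device usually credited
to Pisier; see \citet{Massart}. Blocking is the easy half of the subadditive
ergodic theorem of \citet{Kingman}, which \citet{Steele} applied to empirical
discrepancies. Our contribution is the shorter arrangement, in particular the
form of Lemma \ref{lem:net}.

We also revisit the uniform central limit theorem of \citet[Theorem 2]{FV}.
Their proofs of both limit theorems use a subgaussian estimate, their Lemma 4.
For $n=1$, $Y_1=2\delta_x$, and $f-g=1$, it reads
$\cosh(2\lambda)\le e^{\lambda^2}$, which fails for small $\lambda\neq0$. The
law of large numbers survives this error, but the central limit theorem needs a
different hypothesis.

We state the results in Section \ref{sec:main} and some consequences in Section
\ref{sec:applications}. Sections \ref{sec:preliminary} and \ref{sec:proof}
contain the whole proof of \eqref{ulln}. The complementary results, which that
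proof does not use, are established in Section \ref{sec:other}, and Section
\ref{sec:remarks} closes with two remarks.

\section{Main results}\label{sec:main}

The processes are defined on an arbitrary probability space
$(\Omega,\Sigma,\bP)$, which we complete. A star denotes outer probability,
outer expectation, or measurable cover. Put $L=L_1$, $S_n=\sum_{i=1}^nL_i$, and
$\norm{H}=\norm{H}_{\cF}=\sup_{f\in\cF}\abs{H(f)}$. For $p\ge1$ let
\[
  e_{n,p}(f,g)=\Bigl(\frac1n\sum_{i=1}^nY_i(\abs{f-g}^p)\Bigr)^{1/p}.
\]
An $\epsilon$-net for a pseudo-distance $e$ is a subset of $\cF$ that comes
within distance $\epsilon$ of every $f\in\cF$, and $N(\cF,e,\epsilon)$ is the
least size of such a net.

Fix a representation $Y_i=y(Z_i)$, where $y$ is measurable and the $Z_i$ are
i.i.d.\ with law $Q$ on some measurable space. One may always take $Z_i=Y_i$.
We use the usual notion of a measurable class \citep[Definition 3.7.11]{GN}.

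\begin{definition}\label{def:measurable}
A class $\cF$ of Borel functions is \emph{measurable} if, for all $n$ and all
real $a_1,\dots,a_n,b$, the map
$(z_1,\dots,z_n)\mapsto\norm{\sum_{i=1}^na_iy(z_i)+b\mu}$ is measurable for the
completion of $Q^n$.
\end{definition}

\noindent Our assumptions are:
\begin{enumerate}[label=(\textbf{H\arabic*})]
\item\label{H1} $\bE[L]<\infty$;
\item\label{H2} $\cF$ is non-empty and measurable, and there is $M>0$ with
$\abs{f}\le M$ for all $f\in\cF$.
\end{enumerate}
The main result is Theorem 1 of \citet{FV}, with a first moment in place of the
second.

\begin{theorem}\label{thm:lln}
Assume \ref{H1}--\ref{H2} and one of the following:
\begin{enumerate}[label=(\roman*)]
\item for every $\epsilon>0$ there is $p\ge1$ such that
$\frac1n\log N(\cF,e_{n,p},\epsilon)\to0$ in outer probability;
\item for every $\delta>0$,
\[
  \lim_{n\to\infty}\bE\Bigl[\min\Bigl(1,\frac1{\sqrt n}\int_0^\delta
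  \sqrt{\log N^*(\cF,e_{n,2},\epsilon)}\,d\epsilon\Bigr)\Bigr]=0.
\]
\end{enumerate}
Then $\norm{\mu_n-\mu}\to0$ almost surely and in $L^1$.
\end{theorem}

\citet{FV} refer to the same definition of measurability, but word it as
measurability of $\norm{\sum_ia_iY_i+b\mu}$ on the completed space $\Omega$.
The two wordings agree when the $Z_i$ are coordinates of a product space. They
also agree, with $Z_i=Y_i$, when $\Omega$ is standard Borel, because
probability measures on such spaces are perfect. Both hold on every $\Omega$
when each $f\in\cF$ is a pointwise limit of a sequence from a fixed countable
subclass. In general the theorem has to be read with Definition
\ref{def:measurable}, for the following reason.

\begin{proposition}\label{prop:measurability}
There are a probability space, i.i.d.\ processes with $L_i\equiv1$, and a class
$\cF$ of indicators of Borel sets such that every $\norm{\sum_ia_iY_i+b\mu}$ is
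constant on $\Omega$ and $N(\cF,e_{n,p},\epsilon)\le2$ for all $n,p,\epsilon$,
but $\norm{\mu_n-\mu}=1$ for all $n$.
\end{proposition}

We turn to $W_n=\sqrt n(\mu_n-\mu)$, viewed in the space $\ell_\infty(\cF)$ of
bounded functions on $\cF$. For random pseudo-distances $d_n$, consider the
condition
\begin{equation}\label{entropy}
  \lim_{\delta\downarrow0}\limsup_{n\to\infty}\bE^*\Bigl[\min\Bigl(1,
  \int_0^\delta\sqrt{\log N(\cF,d_n,\epsilon)}\,d\epsilon\Bigr)\Bigr]=0.
\end{equation}
Theorem 2 of \citet{FV} asserts convergence in law of $W_n$ under
$\bE[L^2]<\infty$, measurability assumptions, and \eqref{entropy} with
$d_n=e_{n,2}$ (written there with measurable covers). Here is a counterexample
in which measurability plays no role.

\begin{proposition}\label{prop:clt}
Let $E=\{1,2,\dots\}$ and $Y_1=2^X\delta_X$, where
$\bP(X=k)=c\,4^{-k}k^{-2}$ and $c$ is the normalizing constant. Let $\cF$ be
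the countable class of indicators of finite sets. Then $\bE[L^2]<\infty$ and
\eqref{entropy} holds with $d_n=e_{n,2}$, but the sequence $\norm{W_n}$ is not
tight. Hence $W_n$ does not converge in law in $\ell_\infty(\cF)$.
\end{proposition}

The remedy is to weight each process by its size. Let
\[
  \hat e_n^2(f,g)=\frac1n\sum_{i=1}^nL_i\,Y_i((f-g)^2),\qquad
  e_\mu^2(f,g)=\mu((f-g)^2),
\]
and $\cF'_{\delta,p}=\{(f-g)^p: f,g\in\cF,\ e_\mu(f,g)\le\delta\}$.

\begin{theorem}\label{thm:clt}
Assume $\bE[L^2]<\infty$ and \ref{H2}, and let $\cF'_{\infty,2}$ and all
$\cF'_{\delta,1}$, $\delta>0$, be measurable. If \eqref{entropy} holds with
$d_n=\hat e_n$, then $W_n$ converges in law in $\ell_\infty(\cF)$ to a tight
centered Gaussian process with covariance $\mathbf{Cov}[Y_1(f),Y_1(g)]$.
\end{theorem}

If $L\le b$, then $\hat e_n\le\sqrt b\,e_{n,2}$, so the original statement is
true for bounded $L$. The proof of Theorem \ref{thm:clt} follows the standard
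method of \citet{GZ}, as does the argument of \citet{FV}, and we claim no
simplification there. Related theorems for clusters of observations appear in
\citet{DR} and \citet{DDG}.

\section{Applications}\label{sec:applications}

The applications in \citet{FV} to depth functions and to trees use VC-subgraph
classes. For these classes both limit laws are valid.

\begin{corollary}\label{cor:vc}
Assume \ref{H1}--\ref{H2} and let $\cF$ be VC-subgraph. Then \eqref{ulln}
holds. If also $\bE[L^2]<\infty$ and the classes $\cF'_{\infty,2}$ and
$\cF'_{\delta,1}$ are measurable, then the conclusion of Theorem \ref{thm:clt}
holds.
\end{corollary}

For example, the half-space depth $D(x,\nu)$ is the infimum of $\nu(H)$ over
closed half-spaces $H\subset\mathbb R^d$ with $x$ on their boundary. Since
$\sup_x\abs{D(x,\mu_n)-D(x,\mu)}\le\sup_H\abs{\mu_n(H)-\mu(H)}$, the empirical
depth is uniformly strongly consistent as soon as $\bE[L]<\infty$.

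\section{Preliminary results}\label{sec:preliminary}

We assume \ref{H1}--\ref{H2} in this section. Each map in Definition
\ref{def:measurable} agrees $Q^n$-almost everywhere with a product-measurable
function. Thus Fubini's theorem applies to it, its law is the same for any $n$
distinct $Z_i$, and disjoint groups of the $Z_i$ give independent values.

Write $\Ave_s$ for the average over the $2^n$ vectors $s\in\{-1,1\}^n$, and
define the random variable
\[
  R_n=\frac1n\Ave_s\Norm{\sum_{i=1}^ns_iY_i}.
\]
The first lemma reduces the strong law to an estimate of $\bE[R_n]$.

\begin{lemma}\label{lem:blocks}
For every $n$, almost surely,
\[
  \limsup_{k\to\infty}\norm{\mu_k-\mu}\le\bE\norm{\mu_n-\mu}\le2\,\bE[R_n].
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:blocks}]
The variables $B_j=\norm{\sum_{i=(j-1)n+1}^{jn}(Y_i-\mu)}$ are i.i.d., and they
are integrable because $\norm{Y_i}\le ML_i$. With $q=\lfloor k/n\rfloor$, the
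triangle inequality gives
\[
  \norm{\mu_k-\mu}\le\frac1k\sum_{j=1}^qB_j+M\,\frac{S_k-S_{qn}+n\bE[L]}{k}.
\]
By the strong law for the $B_j$ and for the $L_i$, the right side tends almost
surely to $\bE[B_1]/n=\bE\norm{\mu_n-\mu}$. Next, for every sign vector $s$,
\[
  \bE[B_1]\le\bE\Norm{\sum_{i=1}^n(Y_i-Y_{n+i})}
  =\bE\Norm{\sum_{i=1}^ns_i(Y_i-Y_{n+i})}
  \le2\,\bE\Norm{\sum_{i=1}^ns_iY_i}.
\]
The first step is Jensen's inequality with $Z_1,\dots,Z_n$ held fixed. The
second exchanges $Z_i$ and $Z_{n+i}$ whenever $s_i=-1$. Now average over $s$
and divide by $n$.
\end{proof}

\noindent The second lemma is deterministic.

\begin{lemma}\label{lem:net}
Let $p\ge1$ and $\epsilon,\lambda>0$, and put $N=N(\cF,e_{n,p},\epsilon)$. At
every point of $\Omega$,
\[
  R_n\le\epsilon\,\frac{S_n}n
  +\frac1n\sum_{i=1}^n\frac{\log\cosh(\lambda ML_i)}{\lambda}
  +\frac1\lambda\min\Bigl(1,\frac{\log(2N)}n\Bigr).
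\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:net}]
The number $N$ is finite, since $\cF$ is bounded and $e_{n,p}$ involves
finitely many points. Let $f_1,\dots,f_N$ be an $\epsilon$-net. If
$e_{n,p}(f,f_j)\le\epsilon$, then H\"older's inequality and $n\le S_n$ give
\[
  \sum_{i=1}^nY_i(\abs{f-f_j})\le S_n^{1-1/p}n^{1/p}\epsilon\le\epsilon S_n.
\]
So for each $s$ we can choose $g_s\in\{\pm f_1,\dots,\pm f_N\}$ with
\[
  \Norm{\sum_{i=1}^ns_iY_i}\le\epsilon S_n+\sum_{i=1}^ns_iY_i(g_s).
\]
The set $G$ of chosen functions has at most $\min(2^n,2N)$ elements. By
convexity of the exponential,
\begin{align*}
  e^{\lambda(nR_n-\epsilon S_n)}
  &\le\Ave_se^{\lambda\sum_is_iY_i(g_s)}
   \le\sum_{g\in G}\Ave_se^{\lambda\sum_is_iY_i(g)}\\
  &=\sum_{g\in G}\prod_{i=1}^n\cosh(\lambda Y_i(g))
   \le\abs{G}\prod_{i=1}^n\cosh(\lambda ML_i).
\end{align*}
Take logarithms and divide by $\lambda n$.
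\end{proof}

\section{Proof of the main result}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:lln}]
Covering numbers decrease as the radius grows, so
\begin{equation}\label{monotone}
  \delta\sqrt{\log N(\cF,e_{n,2},\delta)}
  \le\int_0^\delta\sqrt{\log N(\cF,e_{n,2},\epsilon)}\,d\epsilon.
\end{equation}
As $N\le N^*$, condition (ii) implies (i) with $p=2$.

Assume (i), fix $\epsilon,\lambda>0$, and take the corresponding $p$. The
minimum in Lemma \ref{lem:net} lies in $[0,1]$ and tends to zero in outer
probability, hence also in outer expectation. Therefore
\[
  \limsup_{n\to\infty}\bE[R_n]\le\epsilon\,\bE[L]
  +\bE\Bigl[\frac{\log\cosh(\lambda ML)}{\lambda}\Bigr].
\]
The last integrand lies between $0$ and $ML$ and tends to zero as
$\lambda\downarrow0$. Letting $\lambda\downarrow0$ by dominated convergence,
and then $\epsilon\downarrow0$, we get $\bE[R_n]\to0$. Both assertions now
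follow from Lemma \ref{lem:blocks}.
\end{proof}

\section{Proofs of other results}\label{sec:other}

The two counterexamples adapt ideas of \citet{DD}: a transfinite construction
of a VC class that fails the uniform law, and the role of
$\sum_k\sqrt{\bP(X=k)}$ in the Donsker property for sets of integers.

\begin{proof}[Proof of Proposition \ref{prop:measurability}]
Let $\Lambda$ be the product of Lebesgue measures on $[0,1]^{\mathbb N}$. List
the closed sets of positive measure as $K_\alpha$, $\alpha<\mathfrak c$, where
$\mathfrak c$ is the cardinality of the continuum. We recursively choose
$\omega_\alpha\in K_\alpha$ sharing no coordinate value with any earlier
$\omega_\beta$. Fewer than $\mathfrak c$ values are forbidden at stage
$\alpha$. Choose the coordinates one at a time, keeping the corresponding
section of $K_\alpha$ of positive measure. By Fubini's theorem, the values that
do so form a Borel set of positive measure. This set has cardinality
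$\mathfrak c$, so it contains a permitted value. The resulting sequence lies in
$K_\alpha$ because $K_\alpha$ is closed.

The set $\Omega=\{\omega_\alpha:\alpha<\mathfrak c\}$ meets every $K_\alpha$,
so it has outer measure one. Hence $\bP(B\cap\Omega)=\Lambda(B)$, for Borel
$B$, defines a probability under which the coordinates $X_i$ are i.i.d.\
uniform. Let $Y_i=\delta_{X_i}$, and let $\cF$ consist of the indicators of the
pairwise disjoint countable sets $\{X_i(\omega):i\ge1\}$, $\omega\in\Omega$.
Then $\mu(f)=0$ for all $f\in\cF$. At each $\omega$, one member of $\cF$ equals
$1$ at all sample points and the others vanish at all of them. Thus
$N(\cF,e_{n,p},\epsilon)\le2$ and $\norm{\sum_ia_iY_i+b\mu}=\abs{\sum_ia_i}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:clt}]
We have $\bE[L^2]=c\sum_kk^{-2}<\infty$. Put
$t_k=\mu_n(\{k,k+1,\dots\})^{1/2}$, so that $\bE[t_k^2]\le2c\,2^{-k}$. Let
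$\kappa(\epsilon)$ be the number of $k$ with $t_k>\epsilon$. The indicators of
subsets of $\{1,\dots,\kappa(\epsilon)\}$ form an $\epsilon$-net for $e_{n,2}$.
Hence $\sqrt{\log N(\cF,e_{n,2},\epsilon)}\le\kappa(\epsilon)$, and
\[
  \bE\int_0^\delta\kappa(\epsilon)\,d\epsilon
  =\sum_k\bE[\min(\delta,t_k)]\le\sum_k\min\bigl(\delta,\sqrt{2c}\,2^{-k/2}\bigr).
\]
This bound is free of $n$ and tends to zero with $\delta$, which gives
\eqref{entropy}.

Separating positive and negative terms shows that
$2\norm{W_n}\ge\sum_{k\le K}\abs{W_n(\{k\})}$. By the multivariate central
limit theorem, this sum converges in law to $V_K=\sum_{k\le K}\abs{G_k}$, where
the $G_k$ are centered Gaussian with variances $ck^{-2}(1-\bP(X=k))$. Thus
$\bE[V_K]\to\infty$, while $\bE[V_K^2]\le\frac\pi2(\bE[V_K])^2$ by Minkowski's
inequality. The Paley--Zygmund inequality gives, for every $K$,
\[
  \liminf_{n\to\infty}\bP\bigl(\norm{W_n}>\tfrac14\bE[V_K]\bigr)
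  \ge\bP\bigl(V_K>\tfrac12\bE[V_K]\bigr)
  \ge\frac{(\bE[V_K])^2}{4\,\bE[V_K^2]}\ge\frac1{2\pi}.\qedhere
\]
\end{proof}

For Theorem \ref{thm:clt} we use two standard results from \citet{VW}.
\begin{enumerate}[label=(\Alph*)]
\item (Theorems 1.5.4 and 1.5.7.) Suppose that the finite-dimensional laws of
$W_n$ converge, that $(\cF,e_\mu)$ is totally bounded, and that
$\lim_{\delta\downarrow0}\limsup_n\bP^*(\norm{W_n}_{\cF'_{\delta,1}}>t)=0$ for
all $t>0$. Then $W_n$ converges in law in $\ell_\infty(\cF)$ to a tight limit.
\item (Dudley's bound, Corollary 2.2.8.) Let $(\cF,d)$ be totally bounded, and
let $v:\cF\to\mathbb R^n$ be $1$-Lipschitz for the Euclidean norm. Then, with a
universal constant $C$,
\[
  \Ave_s\sup_{d(f,g)\le\eta}\abs{\langle s,v(f)-v(g)\rangle}
  \le C\int_0^\eta\sqrt{\log(2N(\cF,d,\epsilon))}\,d\epsilon.
\]
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
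We verify (A). The multivariate central limit theorem gives the
finite-dimensional limits. Since $e_{n,2}\le\hat e_n$, \eqref{entropy} and
\eqref{monotone} show that $\cF$ satisfies condition (i) of Theorem
\ref{thm:lln} with $p=2$. So does $\cF'_{\infty,2}$, because the inequality
$\abs{(f-g)^2-(f'-g')^2}\le4M(\abs{f-f'}+\abs{g-g'})$ gives
$N(\cF'_{\infty,2},e_{n,2},8M\epsilon)\le N(\cF,e_{n,2},\epsilon)^2$. By
Theorem \ref{thm:lln},
\begin{equation}\label{metrics}
  \sup_{f,g\in\cF}\abs{e_{n,2}^2(f,g)-e_\mu^2(f,g)}\xrightarrow{a.s.}0.
\end{equation}
Each $(\cF,e_{n,2})$ is totally bounded, and therefore so is $(\cF,e_\mu)$.

Fix $t>0$ and $0<\eta\le t/3$. Choose $K$, and then $\delta>0$, such that
$K\delta^2+4M^2\bE[L^2\bI_{\{L>K\}}]<\eta^2$. By the Cauchy--Schwarz
inequality,
\begin{equation}\label{weighted}
  \frac1n\sum_{i=1}^n(Y_i(f-g))^2\le\hat e_n^2(f,g)
  \le Ke_{n,2}^2(f,g)+\frac{4M^2}n\sum_{i=1}^nL_i^2\bI_{\{L_i>K\}}.
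\end{equation}
By \eqref{metrics} and the strong law, there are events $A_n$ with
$\bP(A_n)\to1$ on which $e_\mu(f,g)\le\delta$ implies $\hat e_n(f,g)\le\eta$.
Taking expectations in \eqref{weighted} gives $\mathbf{Var}[W_n(h)]\le\eta^2$
for $h\in\cF'_{\delta,1}$. Hence $\bP(\abs{W_n(h)}\le t/2)\ge1/2$ by
Chebyshev's inequality.

Write $\norm{\cdot}_\delta$ for the supremum norm over $\cF'_{\delta,1}$, and
let $W_n'$ be the copy of $W_n$ built from $Y_{n+1},\dots,Y_{2n}$. Fix
$Z_1,\dots,Z_n$ with $\norm{W_n}_\delta>t$, pick $h$ with $\abs{W_n(h)}>t$, and
apply the last bound to $W_n'(h)$. Integrating, and then exchanging variables
as in Lemma \ref{lem:blocks}, we obtain
\[
  \tfrac12\bP(\norm{W_n}_\delta>t)\le\bP(\norm{W_n-W_n'}_\delta>t/2)
  \le2\Ave_s\bP\Bigl(\Norm{\frac1{\sqrt n}\sum_{i=1}^ns_iY_i}_\delta>t/4\Bigr).
\]
By \eqref{weighted}, (B) applies with $d=\hat e_n$ and
$v(f)=(Y_i(f)/\sqrt n)_{i\le n}$. Call the resulting integral $J_n(\eta)$.
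Markov's inequality for the average over $s$, used on $A_n$, yields
\[
  \bP(\norm{W_n}_\delta>t)\le4\,\bP(A_n^c)+4\,\bE^*[\min(1,4CJ_n(\eta)/t)].
\]
Let $n\to\infty$ and then $\eta\downarrow0$. By \eqref{entropy}, the last
condition in (A) follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:vc}]
For a uniformly bounded VC-subgraph class there are constants $A,w$ such that
$N(\cF,L^2(\nu),\epsilon)\le\max(1,(A/\epsilon)^w)$ for all probability
measures $\nu$ and all $\epsilon>0$ \citep[Theorem 2.6.7]{VW}. For a measure of
mass $m$, the bound holds with $A\sqrt m$ in place of $A$. Now $e_{n,2}$ and
$\hat e_n$ are $L^2$ distances for measures of masses $S_n/n$ and
$\frac1n\sum_{i=1}^nL_i^2$. These masses converge almost surely to $\bE[L]$ and
$\bE[L^2]$. This gives condition (i) of Theorem \ref{thm:lln} and, when
$\bE[L^2]<\infty$, condition \eqref{entropy} for $\hat e_n$.
\end{proof}

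\section{Concluding remarks}\label{sec:remarks}

Lemma \ref{lem:blocks} bounds the almost sure upper limit using any single
sample size. Hence \eqref{ulln} already follows if, for each $\epsilon$,
condition (i) holds along some subsequence.

The argument also shortens the proof of the classical theorem. Let $\cF$ be a
measurable class of functions of i.i.d.\ variables $Z_i$, with an integrable
envelope $F$ and empirical $L^1$ entropy $o(n)$ in outer probability at every
radius. In Sections \ref{sec:preliminary} and \ref{sec:proof}, replace $Y_i(f)$
by $f(Z_i)$, the bound $ML_i$ by $F(Z_i)$, and the approximation error
$\epsilon S_n$ by $\epsilon n$. The same lines then give the uniform strong law
for $\cF$, again without truncation or martingales.

\end{document}
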